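# Sharp landscape thresholds for norm-constrained Burer–Monteiro factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of $f(UU^\top)$ over a norm ball of $n\times r$ factors. The function $f$ has condition number $\kappa$, and its minimizer has rank $r^\star$ and a factor on the boundary of the ball. Without the ball, or with a trace penalty in its place, spurious local minima are known to appear at $\kappa=1+2\sqrt{r/r^\star}$. We determine how the choice of norm changes this threshold.

For a unitarily invariant norm, a large search rank $r$ overcomes every condition number, for every $r^\star$, if and only if the ball corresponds to a convex set of matrices $UU^\top$. For Schatten-$q$ balls we find the threshold exactly when $q\ge2$, and asymptotically when $q<2$. The Frobenius ball reduces the required search rank from order $\kappa^2r^\star$ to about $\kappa r^\star$. For every $q>2$ and $r^\star\ge2$ the requirement stays quadratic. For every $q<2$, spurious minima appear at $\kappa\approx1+4/(q\sqrt{r^\star})$, whatever the search rank.

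## 1 Introduction

This paper concerns the factored problem

$$\min_{U\in\mathbb R^{n\times r}} f(UU^\top)\quad\text{subject to}\quad U\in\mathcal C:=\{U:\|U\|_N\le\lambda\}.\tag{1}$$

Here $f$ is smooth and strongly convex with condition number $\kappa$, and $\|\cdot\|_N$ is a unitarily invariant norm. The parametrization $X=UU^\top$ is that of Burer and Monteiro [2]. The aim is to find a positive semidefinite (PSD) solution $X^\star$ of rank $r^\star\le r$. We write $\rho=r/r^\star$.

Park, Kyrillidis, Bhojanapalli, Caramanis and Sanghavi [1] solve (1) by projected gradient descent on $U$, a method they call ProjFGD. It can be run with any convex $\mathcal C$. They prove local linear convergence for the Frobenius ball, which encodes the trace constraint of quantum state tomography. In their analysis the constraint is an obstacle to be controlled.

**Our approach.** We ask whether the constraint is of any use to the optimizer. *Which balls remove spurious local minima, and which create them?* We measure this by the threshold $\kappa_N(r,r^\star)$ at which spurious points first appear, when $\nabla f(X^\star)=0$ and $\lambda$ is the norm of the true factor. The benchmark is the unconstrained threshold $1+2\sqrt\rho$ [3, 4].

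**Contributions.**

- We characterize the norms for which overparameterization works. If $\mathcal C$ corresponds to a convex set in the $X$ space, the threshold is at least the unconstrained one. Otherwise, for all sufficiently large $r^\star$, it stays bounded as $r\to\infty$.
- We compute the threshold of the Frobenius ball, which lies in $(\rho+1,\rho+2]$. No ball with a convex counterpart does better, and no unitarily invariant ball does four times better.
- We show that $q=2$ is a singular point of the Schatten scale. For $q>2$ and $r^\star\ge2$, the exact threshold has order $\sqrt\rho$. For $q<2$, the threshold tends to $1$ as $r^\star$ grows.
- For an active Frobenius constraint and arbitrary $\nabla f(X^\star)$, we show that the threshold is exactly $1+\rho$. The argument gives a global error bound for the tomography formulation of [1] at every search rank.

### 1.1 Related work

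The guarantees of [1, 10, 11] for constrained factors are local and require a good starting point. Journée et al. [12] certify global optimality under equality constraints, such as a fixed trace, for rank-deficient factors.

Zhang [3, 4] proves that the unconstrained problem has no spurious second-order points when $\kappa<1+2\sqrt\rho$. Ouyang, Pong and Yue [5] and McRae and Zhang [6] obtain the same sharp threshold with a nuclear-norm penalty. In particular, [6] shows that no value of the penalty parameter improves it. Our first example adds a free parameter to the extremal example of [4], as presented in [6, Example 2]. Our reduction from matrices to spectra follows the idea of [5]. Part (a) of our key lemma is a constrained analogue of a result of Ha, Liu and Barber [7].

Ranks linear in a condition number are known in other settings. Liu and Barber [8] obtain them for iterative thresholding with specially designed operators, and their optimal relative concavity is the constant $1/(1+\rho)$ that appears in (9) below. Axiotis and Sviridenko [9] use adaptive regularization. Rakoto Endor and Waldspurger [15] treat MaxCut-type programs with a linear objective. We know of no earlier thresholds for (1).

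**Roadmap.** Section 2 gives definitions and Section 3 states the results. Section 4 treats tomography, and Section 5 discusses limitations. Appendix A proves the guarantees, and Appendix B constructs the spurious minima.

## 2 Preliminaries

**Notation.** For matrices, $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ are the Frobenius, spectral and nuclear norms. For vectors, $\|\cdot\|$ is the Euclidean norm and $\mathbf 1_k$ is the all-ones vector of length $k$. We put $t_+=\max\{t,0\}$. Throughout, $n\ge r\ge r^\star\ge1$.

Let $N$ be a norm on finitely supported sequences that is invariant under permutations and sign changes. Set $\|U\|_N=N(\sigma(U))$, where $\sigma(U)$ lists the singular values. The choice $N=\ell_q$ gives the Schatten-$q$ norm.

For $x\ge0$ put $h(x)=N(\sqrt x)^2$. This function is symmetric, entrywise nondecreasing and positively homogeneous. Applying it to eigenvalues gives $\|U\|_N^2=h(UU^\top)$, so the counterpart of $\mathcal C$ in the $X$ space is

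$$\mathcal C'=\{X\succeq0:h(X)\le\lambda^2\}.$$

**Definition 2.1.** The norm $N$ is *2-convex* if $h$ is convex.

By von Neumann's description of unitarily invariant norms [14, Ch. IV], this holds exactly when $\mathcal C'$ is convex in every dimension. The norm $\ell_q$ is 2-convex exactly when $q\ge2$. The set $\mathcal C$ itself is always convex.

**Assumptions.** We scale the strong convexity constant to one.

**Definition 2.2.** The class $\mathcal F(\kappa)$ consists of the $C^2$ functions on symmetric matrices such that
$$\|H\|_F^2\le\nabla^2f(X)[H,H]\le\kappa\|H\|_F^2\quad\text{for all }X,H.$$
An instance of (1) is *exact* if $\nabla f(X^\star)=0$ for some $X^\star\succeq0$ of rank $r^\star$, and $\lambda^2=h(X^\star)$.

Since $\mathcal C$ may have corners, we define criticality through curves.

**Definition 2.3.** A point $U\in\mathcal C$ is *second-order critical* if the following holds for every $C^2$ curve $U(t)\in\mathcal C$, $0\le t<t_0$, starting at $U$. The function $\varphi(t)=f(U(t)U(t)^\top)$ has $\varphi'(0)\ge0$, and $\varphi''(0)\ge0$ whenever $\varphi'(0)=0$. Such a point is *spurious* if $UU^\top\ne X^\star$.

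Every local minimum is second-order critical. Because $\mathcal C$ is convex, every local minimum is also a fixed point of ProjFGD.

**Definition 2.4.** The threshold $\kappa_N(r,r^\star)$ is the infimum of the $\kappa>1$ for which some exact instance with $f\in\mathcal F(\kappa)$, in some dimension $n$, has a spurious second-order critical point. We write $\kappa_q$ when $N=\ell_q$.

## 3 The landscape on a norm ball

### 3.1 Why should the ball matter?

The worst unconstrained example has a target with $r^\star$ eigenvalues equal to $c$. Its spurious point has $r$ eigenvalues equal to $1$, on an orthogonal subspace. This configuration can be made a local minimum once

$$\kappa>c+\frac{\rho}{c-1},$$

and the best choice is $c=1+\sqrt\rho$. A Schatten-$q$ ball through the target excludes the spurious point unless $c\ge\rho^{2/q}$. This suggests taking $q$ as small as possible.

However, a ball can also create minima on its boundary. Opening a new eigenvalue of size $\eta$ improves $f$ by $O(\eta)$, and uses $\eta^{q/2}$ of the budget $\operatorname{Tr}X^{q/2}$. For $q<2$ the cost dominates, and the extra columns of $U$ cannot be used. The results below quantify both effects.

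### 3.2 Theoretical guarantees

**Theorem 3.1 (General norms).**

1. If $N$ is 2-convex, then $1+2\sqrt\rho\le\kappa_N(r,r^\star)\le\kappa_2(r,r^\star)$.
2. If $N$ is not 2-convex, there are constants $d$ and $\bar\kappa$, depending only on $N$, such that $\kappa_N(r,r^\star)\le\bar\kappa$ for all $r\ge r^\star\ge d$. The spurious minima occur even with $r=n$.
3. For every $N$, $\kappa_N(r,r^\star)\le4\rho+2$.

**Theorem 3.2 (Schatten norms).** Put
$$c_q=\max\{1+\sqrt\rho,\ \rho^{2/q}\},\qquad F_q=c_q+\frac{\rho}{c_q-1}.$$

(a) For the Frobenius ball,
$$\kappa_2(r,r^\star)=F_2=\begin{cases}1+2\sqrt\rho,&\rho\le(3+\sqrt5)/2,\\[2pt] \rho^2/(\rho-1),&\rho\ge(3+\sqrt5)/2.\end{cases}$$

(b) For $2<q\le\infty$,
$$\kappa_q(r,r^\star)=\min\Big\{F_q,\ 1+2\sqrt{\tfrac{r-1}{r^\star-1}}\Big\},$$
where the second term is omitted if $r^\star=1$.

(c) For $1\le q<2$, we have $\kappa_q(r,r^\star)\le3+2\sqrt2$ and
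$$\kappa_q(r,r^\star)=1+\frac{4}{q\sqrt{r^\star}}+O\big((r^\star)^{-3/4}\big).$$
The implied constant is absolute. In particular, it does not depend on $r$.

All upper bounds are proved by exhibiting local minima, and in Theorem 3.2 the objectives are quadratic. Both ends of the range in Theorem 3.1(1) are attained, the lower one by every $q\ge4$.

**Restricted curvature.** The lower bounds remain valid if Definition 2.2 holds only for $X,H$ of rank at most $r+r^\star$. To see this, restrict the problem to a subspace of dimension $\min\{n,r+r^\star\}$ containing the ranges of $U$ and $X^\star$.

In terms of the restricted isometry constant $\delta=(\kappa-1)/(\kappa+1)$, the unconstrained problem has no spurious points when $\delta<1/2$. Adding a correct nuclear-norm bound on $U$ lowers this threshold to about $2/\sqrt{r^\star}$ for large $r^\star$.

**Nonzero gradient.** As [1] emphasizes, the gradient need not vanish at a constrained optimum. The next theorem covers that case.

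**Theorem 3.3.** Let $N$ be 2-convex, $\lambda>0$ and $f\in\mathcal F(\kappa)$. Suppose the minimizer $X^\star$ of $f$ over $\mathcal C'$ has rank at most $r^\star$. Then (1) has no spurious second-order critical point in either of the following cases:

1. $\kappa<2\sqrt\rho$;
2. $N=\ell_2$, $\operatorname{Tr}X^\star=\lambda^2$ and $\kappa<1+\rho$.

The bound in case 2 is sharp. For every $\kappa>1+\rho$, some quadratic instance with $N=\ell_2$ and $\operatorname{Tr}X^\star=\lambda^2$ has a spurious local minimum.

**Key lemma.** The guarantees rest on splitting the negative gradient into a part $z$ due to the ball and a part $s$ due to the rank bound.

**Lemma 3.4 (Splitting lemma).** Let $f\in\mathcal F(\kappa)$, let $U$ be second-order critical, and put $X=UU^\top$. In some orthonormal basis, $X=\operatorname{Diag}(x)$ with $x_1\ge\dots\ge x_n$, $-\nabla f(X)=\operatorname{Diag}(\gamma)$, and the following hold.

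(a) If $x_j<x_i$, then $\gamma_j+\kappa x_j\le\gamma_i+\kappa x_i$.

(b) If $N$ is 2-convex, then $\gamma=z+s$, where

- $s_i=0$ for $i\le r$, and $0\le s_j\le\kappa x_r$ for $j>r$;
- $\langle z,s\rangle\ge0$;
- $\langle z,y-x\rangle\le0$ for every $y\ge0$ with at most $r$ nonzero entries and $h(y)\le\lambda^2$.

Of the curvature bounds, only the upper bound along rank-two directions is needed.

### 3.3 Main differences with [1] and with penalized formulations

The descent lemma of [1] compares the gradient with the direction towards a nearby optimal factor. Its proof needs the projection onto $\mathcal C$ to be a rescaling. Lemma 3.4 uses only rotations of eigenvectors and changes of eigenvalues. It therefore applies far from $X^\star$ and needs no formula for the projection.

An active trace constraint and a suitably chosen trace penalty give the same convex solution. Their factored landscapes differ. The penalty leaves the Hessian of $f$ unchanged, so its threshold is $1+2\sqrt\rho$. By Theorem 3.3, the constraint has threshold $1+\rho$. The penalty has the better worst-case guarantee for $r<4r^\star$, and the constraint has the better one for $r>4r^\star$.

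## 4 Application: quantum state tomography

Let $X^\circ\succeq0$ have unit trace and rank at most $r^\star$. We observe $b=\mathcal A(X^\circ)+w$, where $\mathcal A$ is linear and $w$ is noise. The formulation in [1] is

$$\min_{U\in\mathbb R^{n\times r}}\tfrac12\|\mathcal A(UU^\top)-b\|^2\quad\text{subject to}\quad\|U\|_F\le1.\tag{2}$$

**Corollary 4.1.** Suppose that, for symmetric $E$,

- $\|\mathcal A(E)\|^2\ge\mu\|E\|_F^2$ whenever $\|E\|_*\le2\sqrt{r^\star}\|E\|_F$;
- $\|\mathcal A(E)\|^2\le L\|E\|_F^2$ whenever $\operatorname{rank}E\le2$.

If $\mu>L/(1+\rho)$, then every second-order critical point of (2) satisfies

$$\|UU^\top-X^\circ\|_F\le\frac{2\sqrt{r^\star}\,\|\mathcal A^*(w)\|_{\rm op}}{\mu-L/(1+\rho)}.$$

Neither $\mu$ nor $L$ depends on $r$, so increasing the search rank only improves the bound. By comparison, the penalized guarantee of [6] requires restricted isometry of order $r+r^\star$, and [6] shows that this order cannot be lowered.

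Liu [13] proves the following for fixed $\delta\in(0,1)$. With high probability, $O(kn\log^6n)$ suitably normalized random Pauli measurements preserve $\|E\|_F^2$ within factors $1\pm\delta$, for all $E$ with $\|E\|_*\le\sqrt k\|E\|_F$. Taking $k=4r^\star$ and $\delta<1/3$ makes Corollary 4.1 valid for all $r\ge r^\star$ at once.

The corollary also holds for complex factors. The only change is that $K$ in Section A.5 ranges over skew-Hermitian matrices.

## 5 Discussion

Convexity of $\mathcal C$ makes the projection in ProjFGD well defined, while convexity of $\mathcal C'$ decides whether overparameterization works. Among unitarily invariant balls with both properties, the Frobenius ball has the largest threshold.

The gain requires a tight radius. If $r^\star\ge2$ and the Frobenius radius is overestimated by any fixed factor, Example 2 in Appendix B becomes feasible and the threshold returns to order $\sqrt\rho$.

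Our results concern critical points and give no iteration counts. We leave open the exact value of $\kappa_q$ for $q<2$, and the best constant in Theorem 3.1(3).

## A Proofs of the guarantees

Put $m=(\kappa+1)/2$ and define

$$\Phi(\gamma,x,y)=\langle\gamma+x-y,\ \gamma+\kappa(x-y)\rangle=\|\gamma+m(x-y)\|^2-(m-1)^2\|x-y\|^2.\tag{3}$$

The diagonal of a symmetric matrix is a convex combination of permutations of its eigenvalue vector [14, Ch. II]. This gives the following fact.

**Fact A.1.** If $D$ is diagonal and $Y$ is symmetric, some arrangement $y$ of the eigenvalues of $Y$ satisfies $\langle D,Y\rangle\le\langle D,\operatorname{Diag}(y)\rangle$.

### A.1 Reduction to vectors

Let $U$ be a spurious second-order critical point of an exact instance, and take $x,\gamma$ from Lemma 3.4. Put $E=X-X^\star$ and $\Gamma=\operatorname{Diag}(\gamma)$.

Averaging the Hessian along the segment from $X^\star$ to $X$ gives $-\Gamma=\mathcal H(E)$, where $\mathcal H$ is self-adjoint with spectrum in $[1,\kappa]$. Hence

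$$\langle\Gamma+E,\Gamma+\kappa E\rangle=\langle E,(\mathcal H-1)(\mathcal H-\kappa)E\rangle\le0.$$

The left side depends on $X^\star$ only through $\kappa\|X^\star\|_F^2-\langle(1+\kappa)\Gamma+2\kappa X,X^\star\rangle$. By Fact A.1, some arrangement $y$ of the eigenvalues of $X^\star$ has $\Phi(\gamma,x,y)\le0$.

If $x=y$, then $\Phi=\|\gamma\|^2$. This would give $\nabla f(X)=0$ and so $X=X^\star$. Therefore

$$\Phi(\gamma,x,y)\le0,\qquad x\ne y.\tag{4}$$

### A.2 Lower bounds in Theorems 3.1(1), 3.2(a) and 3.2(b)

Let $N$ be 2-convex. By Lemma 3.4(b),

$$0\ge\Phi(\gamma,x,y)=\Phi(s,x,y)+(1+\kappa)\langle z,x-y\rangle+2\langle z,s\rangle+\|z\|^2\ge\Phi(s,x,y).$$

If $x_r=0$, then $s=0$ and $\Phi(s,x,y)=\kappa\|x-y\|^2>0$, a contradiction. By homogeneity we may therefore assume $x_r=1$.

Let $k$ be the number of indices $i\le r$ with $y_i>0$. Let $J=\{j>r:y_j>0\}$, so that $|J|=r^\star-k$. For $j\in J$ we claim that

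$$(s_j-y_j)(s_j-\kappa y_j)\ge\kappa\big[(y_j-m)_+^2-(m-1)^2\big].$$

The left side is a quadratic in $s_j\le\kappa$ with vertex at $my_j$.

- If $my_j\ge\kappa$, it is at least its value at $s_j=\kappa$, which is $\kappa[(y_j-m)^2-(m-1)^2]$.
- If $my_j<\kappa$, it is at least $-(m-1)^2y_j^2$. Here $y_j^2<\kappa^2/m^2\le\kappa\le m^2$, so the claim again follows.

Each $i\le r$ contributes $\kappa(x_i-y_i)^2$ to $\Phi(s,x,y)$, and each $j>r$ outside $J$ contributes $s_j^2\ge0$. Thus

$$\sum_{i\le r}(x_i-y_i)^2+\sum_{j\in J}(y_j-m)_+^2\le(r^\star-k)(m-1)^2.\tag{5}$$

If $k=r^\star$, then (5) forces $x=y$. So $k<r^\star$. There are $r-k$ indices with $x_i\ge1$ and $y_i=0$, and hence

$$\kappa\ge1+2\sqrt{\frac{r-k}{r^\star-k}}\ge1+2\sqrt\rho.\tag{6}$$

This is the lower bound in Theorem 3.1(1). So far we have used only $h(X^\star)\le\lambda^2$.

Now let $N=\ell_q$ with $q\ge2$. If $c_q=1+\sqrt\rho$, then (6) already gives $\kappa\ge F_q$. Otherwise $c:=c_q=\rho^{2/q}>1+\sqrt\rho$, which forces $q<4$. Suppose that $\kappa<F_q$. Since $F_q\le2c-1$, we have $\theta:=c-m>0$.

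**The case $2<q<4$.** Put $p=q/2$, and suppose $k=0$. Feasibility and Hölder's inequality give

$$r\le\sum_ix_i^p\le\sum_jy_j^p\le(r^\star)^{1-p/2}\|y\|^p.$$

So $\|y\|\ge c\sqrt{r^\star}$, and the triangle inequality gives $\sum_{j\in J}(y_j-m)_+^2\ge r^\star\theta^2$. Now (5) yields

$$\rho\le(m-1)^2-(c-m)^2=(c-1)(\kappa-c),$$

which contradicts $\kappa<F_q$. Hence $1\le k<r^\star$, and (6) gives $\kappa\ge1+2\sqrt{(r-1)/(r^\star-1)}$.

**The case $q=2$.** Here $c=\rho$ and $\sum_i x_i\le\sum_i y_i$. For $i\le r$ and any $\theta\ge0$,

$$(x_i-y_i)^2\ge2\theta(y_i-x_i)+\begin{cases}-\theta^2,&y_i>0,\\1+2\theta,&y_i=0,\end{cases}\tag{7}$$

where the second case uses $x_i\ge1$. For $j\in J$ we have $(y_j-m)_+^2\ge2\theta y_j-2\theta m-\theta^2$.

Insert these bounds into (5) and drop the term $2\theta\sum_i(y_i-x_i)\ge0$. This gives

$$(r-k)(1+2\theta)\le r^\star\theta^2+(r^\star-k)\big[(m-1)^2+2\theta m\big].$$

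By (6), $m\ge2$, so the bracket is at least $1+2\theta$. The inequality therefore also holds with $k$ replaced by $0$. Dividing by $r^\star$ and using $\theta=\rho-m$, we get

$$\rho(2\rho-\kappa)\le\rho^2-\kappa.$$

Thus $\kappa\ge\rho^2/(\rho-1)=F_2$, a contradiction. ∎

### A.3 Lower bound in Theorem 3.2(c)

Put $p=q/2\in[1/2,1)$ and $\delta=(\kappa-1)/(\kappa+1)$. We show that if $0<\delta\le1/25$ and a spurious point exists, then

$$p\sqrt{r^\star}\,\delta\ge1-4\sqrt\delta.\tag{8}$$

An interior second-order critical point is also second-order critical on a sufficiently large Frobenius ball. Then (6) would give $\kappa\ge3$. So the spurious point is on the boundary, and $\sum_i x_i^p=\sum_i y_i^p$.

Let $v$ be supported on $\operatorname{supp}x$, with $\sum_{i\in\operatorname{supp}x}x_i^{p-1}v_i\le0$. By concavity, $x+tv$ is feasible for small $t\ge0$, so $\langle\gamma,v\rangle\le0$. It follows that, for some $\nu\ge0$,

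$$\gamma_i=\nu x_i^{p-1}\qquad(i\in\operatorname{supp}x).$$

Replace $\gamma$ by $\gamma/m$, and then scale all three vectors so that $d:=y-x$ has norm $1$. The last identity persists with a new $\nu\ge0$. By (3) and (4), the vector $e:=\gamma-d$ has $\|e\|\le\delta$. Lemma 3.4(a) now holds with $\kappa/m=1+\delta$ in place of $\kappa$.

Define
$$\tau=\min_{i\in\operatorname{supp}x}\big(\gamma_i+(1+\delta)x_i\big)>0,\qquad\theta=\min\{\tau,1\}.$$

Then $\gamma_j\le\tau$ for every $j$. Indeed, let $i$ attain the minimum. If $x_j<x_i$, apply Lemma 3.4(a). If $x_j\ge x_i$, then $\gamma_j\le\gamma_i$ because $p<1$. Since also $d_j\le1$, we obtain $d_j\le\theta+|e_j|$ for every $j$.

Partition the indices with $(x_i,y_i)\ne(0,0)$ into

$$P=\{d_i<0\},\qquad Q=\{d_i\ge0,\ x_i>\delta d_i\},\qquad R=\{d_i>0,\ x_i\le\delta d_i\}.$$

The boundary condition says that

$$G:=\sum_{P}(x_i^p-y_i^p)=\sum_{Q\cup R}(y_i^p-x_i^p).$$

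All terms in both sums are nonnegative.

**Step 1: almost all of $d$ lies in $R$.** On $P$ we have $e_i=\gamma_i+|d_i|$ with $\gamma_i\ge0$, and $x_i^p-y_i^p\le x_i^{p-1}|d_i|$. Hence $\|d_P\|\le\|e_P\|$ and

$$\nu G\le\sum_P\gamma_i|d_i|\le\delta^2/4.$$

On $Q$ we have $y_i\le(1+1/\delta)x_i$, so

$$y_i^p-x_i^p\ge py_i^{p-1}d_i\ge\tfrac12(1+1/\delta)^{-1/2}x_i^{p-1}d_i\ge\delta x_i^{p-1}d_i.$$

Therefore $\sum_Q\gamma_id_i\le\nu G/\delta\le\delta/4$. Since $d_i^2\le e_i^2+2\gamma_id_i$, we get

$$\|d_P\|^2+\|d_Q\|^2\le\delta^2+\delta/2\le\delta.$$

Thus $\|d_R\|\ge1-\delta$.

**Step 2: a lower bound on $G$.** On $R$, put $\tilde d_i=\min\{d_i,\theta\}$. Then $0\le d_i-\tilde d_i\le|e_i|$, so $\|\tilde d_R\|\ge1-2\delta$. Moreover,

$$y_i^p-x_i^p\ge(1-\delta^p)d_i^p\ge(1-\sqrt\delta)\,\theta^{p-2}\tilde d_i^{\,2}.$$

Summing gives $G\ge(1-\sqrt\delta)(1-2\delta)^2\theta^{p-2}$.

**Step 3: an upper bound on $G$.** If $i\in P$ and $e_i>\delta\theta$, then

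$$x_i^p-y_i^p\le|d_i|^p\le e_i^p\le(\delta\theta)^{p-2}e_i^2.$$

These indices contribute at most $\delta^p\theta^{p-2}\le\sqrt\delta\,\theta^{p-2}$.

If $i\in P$ and $e_i\le\delta\theta$, then

$$y_i=x_i+\gamma_i-e_i\ge\frac{\tau}{1+\delta}-\delta\theta\ge(1-2\delta)\theta>0.$$

So there are at most $r^\star$ such indices. Each satisfies

$$x_i^p-y_i^p\le py_i^{p-1}e_i\le\frac{p\,\theta^{p-2}e_i}{1-2\delta},$$

where we used $\theta\le1$. By Cauchy–Schwarz,

$$G\le\Big(\sqrt\delta+\frac{p\sqrt{r^\star}\,\delta}{1-2\delta}\Big)\theta^{p-2}.$$

**Conclusion.** Steps 2 and 3 give

$$p\sqrt{r^\star}\,\delta\ge(1-2\delta)\big[(1-\sqrt\delta)(1-2\delta)^2-\sqrt\delta\big]\ge1-2\sqrt\delta-6\delta,$$

which implies (8).

Put $\delta_0=1/(p\sqrt{r^\star})$. By (8), every instance with a spurious point has $\delta\ge\min\{1/25,\ \delta_0-4\delta_0^{3/2}\}$. Since $\kappa-1\ge2\delta$ and $2\delta_0=4/(q\sqrt{r^\star})$, the lower bound follows. ∎

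### A.4 The guarantee in Theorem 3.3

Let $U$ be second-order critical, and let $Y\in\mathcal C'$ have rank at most $r^\star$. We prove that

$$\langle\nabla f(X),X-Y\rangle\le\frac\kappa\beta\|X-Y\|_F^2\tag{9}$$

holds with $\beta=2\sqrt\rho$, and also with $\beta=1+\rho$ if $\operatorname{Tr}X\le\operatorname{Tr}Y$.

Apply Fact A.1 with $D=\operatorname{Diag}(\gamma+2\kappa x/\beta)$. It shows that it suffices to treat $Y=\operatorname{Diag}(y)$. By Lemma 3.4(b), the left side of (9) is then

$$\langle\gamma,y-x\rangle\le\langle s,y\rangle\le\kappa x_r\sum_{j>r}y_j.$$

This settles the case $x_r=0$. Otherwise scale to $x_r=1$, and define $k$ and $J$ as in Section A.2, so that $|J|\le r^\star-k$.

Use (7) for $i\le r$, and $y_j^2\ge2cy_j-c^2$ for $j\in J$. For any $\theta,c\ge0$ this gives

$$\|x-y\|^2\ge2\theta\sum_i(y_i-x_i)+2(c-\theta)\sum_{j>r}y_j+\big[(r-k)(1+2\theta)-k\theta^2-(r^\star-k)c^2\big].$$

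- For $(\theta,c)=(0,\sqrt\rho)$, the bracket equals $k(\rho-1)\ge0$.
- For $(\theta,c)=((\rho-1)/2,\rho)$, it equals $k(\rho^2-\rho-\theta^2)\ge0$. The first term is nonnegative when $\operatorname{Tr}X\le\operatorname{Tr}Y$.

In both cases $\|x-y\|^2\ge\beta\sum_{j>r}y_j$, which proves (9).

Now take $Y=X^\star$. Optimality over the convex set $\mathcal C'$ gives $\langle\nabla f(X^\star),X-X^\star\rangle\ge0$. By strong convexity, the left side of (9) is at least $\|X-X^\star\|_F^2$. So $\kappa<\beta$ forces $X=X^\star$. ∎

### A.5 Proof of Lemma 3.4

For skew-symmetric $K$, both curves $e^{\pm tK}U$ stay in $\mathcal C$. Thus $\langle\nabla f(X),KX-XK\rangle=0$ for all such $K$, which means that $\nabla f(X)$ commutes with $X$. Choose a common eigenbasis in which $x$ is nonincreasing. Among indices with equal $x_i$, order $\gamma$ to be nonincreasing.

**Part (a).** Let $e_i$ denote the basis vectors, and take $K=e_je_i^\top-e_ie_j^\top$. Along this curve,

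$$X'(0)=(x_i-x_j)(e_ie_j^\top+e_je_i^\top),\qquad X''(0)=2(x_i-x_j)(e_je_j^\top-e_ie_i^\top).$$

Hence
$$0\le\varphi''(0)\le2\kappa(x_i-x_j)^2+2(x_i-x_j)(\gamma_i-\gamma_j).$$
Dividing by $2(x_i-x_j)>0$ gives (a).

**Part (b).** Let $w\ge0$ be supported on $\{1,\dots,r\}$, with $h(w)\le\lambda^2$. Let $D(t)$ be the $n\times r$ diagonal matrix with entries $\sqrt{(1-t^2)x_i+t^2w_i}$. It is smooth for $0\le t<1$, and it is feasible because $h$ is convex.

We have $U=D(0)O$ for an orthogonal matrix $O$. Along the curve $D(t)O$ we have $\varphi'(0)=0$ and $\varphi''(0)=-2\langle\gamma,w-x\rangle$. Therefore

$$\langle\gamma,w-x\rangle\le0.\tag{10}$$

Apply (10) to $x$ with two of its first $r$ entries swapped. Together with the rule for ties, this gives $\gamma_1\ge\dots\ge\gamma_r$.

Define $s_i=0$ for $i\le r$ and $s_j=(\gamma_j-\gamma_r)_+$ for $j>r$, and put $z=\gamma-s$.

If $x_r=0$, the rule for ties gives $s=0$. If $x_r>0$, part (a) gives $s_j\le\kappa x_r$. In that case (10) with $w=x-x_re_r$ gives $\gamma_r\ge0$, so $\langle z,s\rangle=\gamma_r\sum_js_j\ge0$.

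Finally, the $r$ largest entries of $z$ are $\gamma_1,\dots,\gamma_r$. For $y$ as in the statement, let $y^\downarrow$ be its nonincreasing rearrangement. Then (10) gives

$$\langle z,y\rangle\le\langle\gamma,y^\downarrow\rangle\le\langle\gamma,x\rangle=\langle z,x\rangle.\qquad∎$$

### A.6 Proof of Corollary 4.1

The matrix $E=UU^\top-X^\circ$ has nonpositive trace and at most $r^\star$ negative eigenvalues. Its nuclear norm is therefore at most twice that of its negative part, and so $\|E\|_*\le2\sqrt{r^\star}\|E\|_F$.

The proof of (9) used only the upper curvature bound along rank-two directions, which here is $L$. Taking $Y=X^\circ$ gives

$$\mu\|E\|_F^2-2\sqrt{r^\star}\|\mathcal A^*(w)\|_{\rm op}\|E\|_F\le\|\mathcal A(E)\|^2-\langle\mathcal A^*(w),E\rangle\le\frac{L}{1+\rho}\|E\|_F^2.$$

Rearranging proves the corollary. ∎

## B Construction of spurious minima

It suffices to construct local minima of $f$ on the set $\mathcal D=\{UU^\top:U\in\mathcal C\}$. By continuity, their factors are local minima of (1).

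### B.1 Quadratic examples

**Lemma B.1.** Let $x,y\ge0$ be distinct, with $x\ne0$ and $\Phi(\gamma,x,y)\le0$. Put $X=\operatorname{Diag}(x)$, and let $x_{\min}$ be the smallest positive entry of $x$. Suppose that $\gamma_i=\nu$ on $\operatorname{supp}x$ and $\gamma_j\le\nu+g$ elsewhere, where $0\le g<\kappa x_{\min}$.

Then there is a quadratic $f\in\mathcal F(\kappa)$ with $\nabla f(\operatorname{Diag}(y))=0$ such that

$$f(W)-f(X)\ge-\nu\operatorname{Tr}(W-X)+\alpha\|W-X\|_F^2\tag{11}$$

for all $W\succeq0$ near $X$ with $\operatorname{rank}W\le\operatorname{rank}X$. The constant $\alpha>0$ depends only on $\kappa$, $x$ and $g$.

*Proof.* By (3), the vector $v=-\gamma-m(x-y)$ has norm at most $(m-1)\|x-y\|$. A scalar multiple of a reflection therefore gives a symmetric matrix $T$ with $T(x-y)=v$ and $\|T\|_{\rm op}\le m-1$.

Let $\mathcal H$ act as $mI+T$ on the diagonal of a matrix, and as multiplication by $\kappa$ off the diagonal. With $Y=\operatorname{Diag}(y)$, put
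$$f(W)=\tfrac12\langle W-Y,\mathcal H(W-Y)\rangle.$$
Then $f\in\mathcal F(\kappa)$ and $-\nabla f(X)=\operatorname{Diag}(\gamma)$.

Split the coordinates according to $\operatorname{supp}x$, and let $A_0$ be the nonzero block of $X$. Each admissible $W$ near $X$ has the form

$$W=\begin{pmatrix}A&B\\B^\top&B^\top A^{-1}B\end{pmatrix}.$$

Expanding $f$ around $X$ gives

$$f(W)-f(X)\ge-\nu\operatorname{Tr}(W-X)+\tfrac12\|A-A_0\|_F^2+\big(\kappa-g\|A^{-1}\|_{\rm op}\big)\|B\|_F^2.$$

As $W\to X$, the last coefficient tends to $\kappa-g/x_{\min}>0$. Also $\|W-X\|_F^2=\|A-A_0\|_F^2+(2+o(1))\|B\|_F^2$. This proves (11). ∎

In each example below, $X^\star=\operatorname{Diag}(y)$ and $\lambda^2=h(y)$.

**Example 1: the bound $F_q$, and Theorem 3.1(1).** Let $c>1$ and $\kappa>c+\rho/(c-1)$. In dimension $r+r^\star$, take

$$x=(\mathbf 1_r,0),\qquad y=(0,c\mathbf 1_{r^\star}),\qquad\gamma=(0,g\mathbf 1_{r^\star}).$$

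At $g=\kappa$ we have $\Phi=\kappa r^\star[\rho-(c-1)(\kappa-c)]<0$. So $\Phi<0$ also for some $g\in(0,\kappa)$. By Lemma B.1 with $\nu=0$, the point $X$ is a spurious local minimum provided that $h(x)\le h(y)$.

For $N=\ell_q$, this holds with $c=c_q$. Thus $\kappa_q\le F_q$.

For any 2-convex $N$, it holds with $c=c_2\ge\rho$. Indeed, $(c/\rho)\mathbf 1_r$ is the average of the cyclic shifts of $(c\mathbf 1_{r^\star},0)\in\mathbb R^r$, and $h$ is convex, symmetric and monotone. Thus $\kappa_N\le F_2=\kappa_2$.

**Example 2: the second bound in Theorem 3.2(b).** Let $r^\star\ge2$, $\rho'=(r-1)/(r^\star-1)$, $c=1+\sqrt{\rho'}$ and $\kappa>1+2\sqrt{\rho'}$. For $a\ge1$, take

$$x=(a,\mathbf 1_{r-1},0),\qquad y=(a+\varepsilon,0,c\mathbf 1_{r^\star-1}),\qquad\gamma=(0,0,g\mathbf 1_{r^\star-1}).$$

The first coordinate contributes $\kappa\varepsilon^2$ to $\Phi$. As in Example 1, the other coordinates have a negative total for some $g\in(0,\kappa)$. So $\Phi\le0$ for some $\varepsilon>0$ that does not depend on $a$.

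For $2<q<\infty$, we have $(a+\varepsilon)^{q/2}-a^{q/2}\to\infty$ as $a\to\infty$. Hence $X$ is feasible for large $a$. For $q=\infty$ it is always feasible. Lemma B.1 with $\nu=0$ makes it a spurious local minimum.

**Example 3: the upper bounds in Theorem 3.2(c).** Put $p=q/2<1$. Use one of the following pairs, padded with zeros so that $n\ge r$:

- (i) $x=(\mathbf 1_{r^\star},0)$ and $y=(0,\mathbf 1_{r^\star})$ in $\mathbb R^{r^\star+1}$;
- (ii) for $r^\star\ge2$, $x=(a\mathbf 1_{r^\star-1},0)$ and $y=\mathbf 1_{r^\star}$, where $a=(r^\star/(r^\star-1))^{1/p}$.

In both cases $\sum_i x_i^p=\sum_i y_i^p$, and the nonzero entries of $x$ have a common value $a\ge1$. Exactly one index $j$ has $x_j=0<y_j$, and there $y_j=1$.

Put $\gamma_j=m$ at that index, $\gamma_i=\nu$ on $\operatorname{supp}x$, and zero elsewhere. Let $t$ be the norm of the restriction of $x-y$ to $\operatorname{supp}x$. At $\nu=0$,

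$$\Phi=\kappa t^2-(m-1)^2,$$

which is negative when $\kappa>(t+\sqrt{1+t^2})^2$. For such $\kappa$, Lemma B.1 applies with $g=m$ for all small $\nu>0$, and $\alpha$ does not depend on $\nu$.

We check that $X$ is a local minimum among feasible matrices of every rank. Let $W\in\mathcal C'$ be near $X$. Write $W=W_1+W_2$, where $W_1$ retains the largest $\operatorname{rank}X$ eigenvalues, and put $\eta=\operatorname{Tr}W_2$.

Since $p<1$, we have $\operatorname{Tr}W_2^p\ge\eta^p$. Feasibility, Taylor expansion at $a$ and the Hoffman–Wielandt inequality give

$$-\eta^p\ge\operatorname{Tr}W_1^p-\operatorname{Tr}X^p\ge pa^{p-1}\operatorname{Tr}(W_1-X)-C\|W_1-X\|_F^2.$$

Thus $-\operatorname{Tr}(W_1-X)\ge C_1\eta^p-C_2\|W_1-X\|_F^2$, with positive constants depending only on $a$ and $p$.

Since $f$ is locally Lipschitz, $f(W)\ge f(W_1)-C_3\eta$. Applying (11) to $W_1$ gives

$$f(W)-f(X)\ge(\nu C_1\eta^p-C_3\eta)+(\alpha-\nu C_2)\|W_1-X\|_F^2.$$

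Fix a small $\nu\in(0,\alpha/C_2)$. Both terms are then nonnegative for $W$ sufficiently close to $X$.

We conclude that $\kappa_q\le(t+\sqrt{1+t^2})^2$ for every $r\ge r^\star$. Pair (i) has $t=1$ and gives $3+2\sqrt2$. Pair (ii) has

$$t=\sqrt{r^\star-1}\,(a-1)=\frac{2}{q\sqrt{r^\star}}+O\big((r^\star)^{-3/2}\big),$$

and gives $1+4/(q\sqrt{r^\star})+O(1/r^\star)$, uniformly in $q\in[1,2)$. This completes the proof of Theorem 3.2. ∎

**Example 4: sharpness in Theorem 3.3.** Let $\kappa>1+\rho$. In dimension $r+r^\star$, take

$$x=(\mathbf 1_r,0),\qquad y=(0,\rho\mathbf 1_{r^\star}),\qquad\gamma=y-x.$$

Then $\Phi=0$, and Lemma B.1 applies with $\nu=-1$ and $g=1+\rho$. Put $\tilde f(W)=f(W)-\operatorname{Tr}W$, which is also in $\mathcal F(\kappa)$.

Both $X$ and $X^\star$ have trace $r=\lambda^2$. On $\mathcal C'$, the matrix $X^\star$ minimizes $f$ and maximizes the trace, so it minimizes $\tilde f$. By (11), $X$ is a spurious local minimum of $\tilde f$ on $\mathcal D$. ∎

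### B.2 Examples for general norms

**Lemma B.2.** Let $X$ be a point of $\mathcal D$ nearest to a symmetric matrix $M$ in Frobenius norm. Let $Y$ be symmetric with $\omega:=\langle Y-M,M-X\rangle>0$. If

$$\kappa>1+\|Y-M\|_F^2/\omega,$$

then some $f\in\mathcal F(\kappa)$ has $\nabla f(Y)=0$ and has $X\ne Y$ as a local minimum on $\mathcal D$.

*Proof.* Put $\ell=\|Y-M\|_F$, $V=(Y-M)/\ell$ and $t_0=\langle V,Y-X\rangle=\ell+\omega/\ell>0$. In particular $X\ne Y$.

The hypothesis says that $\kappa\ell<(\kappa-1)t_0$. So there is a smooth function $\psi$ that vanishes near $0$, with $0\le\psi''\le\kappa-1$ and $\psi'(t_0)=\kappa\ell$. Define

$$f(W)=\tfrac\kappa2\|W-M\|_F^2-\psi(\langle V,W-X\rangle).$$

Then $f\in\mathcal F(\kappa)$ and $\nabla f(Y)=0$. Near $X$, the function $f$ equals $\frac\kappa2\|W-M\|_F^2$, which $X$ minimizes on $\mathcal D$. ∎

**Proof of Theorem 3.1(2).** Since $h$ is homogeneous and not convex, the compact set $S=\{v\in\mathbb R^d_+:h(v)\le1\}$ is nonconvex for some $d$. Choose $u,v\in S$ whose midpoint $w$ is outside $S$. By homogeneity, both $u$ and $v$ are nonzero.

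Let $x$ be a point of $S$ nearest to $w$. Then $x\ne w$. Also $x\le w$ entrywise, since otherwise the entrywise minimum of $x$ and $w$ would be a closer point of $S$.

One of $u,v$, say $u$, satisfies $\langle u-w,w-x\rangle\ge0$. Put $y=u/h(u)$, so that $y\ge u$ and $h(y)=1$. Put $\bar w=(w+x)/2$. Then $x$ is also a point of $S$ nearest to $\bar w$, and

$$\omega:=\langle y-\bar w,\bar w-x\rangle=\tfrac12\langle y-w,w-x\rangle+\tfrac14\|w-x\|^2>0.$$

Define $\bar\kappa=1+\|y-\bar w\|^2/\omega$.

Now let $n=r\ge r^\star\ge d$ and $\lambda=1$. Pad all vectors with zeros, and put $M=\operatorname{Diag}(\bar w)$. For $W\in\mathcal D$, every arrangement of its $d$ largest eigenvalues lies in $S$. The Hoffman–Wielandt inequality therefore gives
$$\|W-M\|_F\ge\operatorname{dist}(\bar w,S)=\|x-\bar w\|.$$
So $\operatorname{Diag}(x)$ is a point of $\mathcal D$ nearest to $M$.

Given $\kappa>\bar\kappa$, perturb $y$ slightly so that it has exactly $r^\star$ positive entries and still has $h(y)=1$. The strict inequalities in Lemma B.2 persist for $Y=\operatorname{Diag}(y)$. The lemma then gives an exact instance with a spurious local minimum. ∎

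**Proof of Theorem 3.1(3).** Take $n=r+r^\star$, $M=I$, $c=2\rho+1$ and $\lambda^2=h(c\mathbf 1_{r^\star})$. Let $X$ be a point of $\mathcal D$ nearest to $I$.

Since $\operatorname{rank}X\le r$, there is an orthogonal projector $\Pi$ of rank $r^\star$ with $\Pi X=0$. The matrix $Y=c\Pi$ has $h(Y)=\lambda^2$, and

$$\omega=cr^\star-n+\operatorname{Tr}X\ge r,\qquad\|Y-I\|_F^2=r+r^\star(c-1)^2=r(1+4\rho).$$

Lemma B.2 therefore gives an exact instance with a spurious local minimum for every $\kappa>4\rho+2$. ∎
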